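\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\textbf{When Robust Stability and Strategy-Proofness\\ Rule Out Lotteries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Agents with strict preferences and an outside option are matched to objects with weak priorities. Deferred acceptance with random tie-breaking is strategy-proof and always draws a stable matching. We ask how much randomization remains possible under the two strongest concepts in the hierarchy of Aziz and Klaus, robust ex-post stability and ex-ante stability. We give a condition on preferences and priorities under which none remains: every strategy-proof and robust ex-post stable mechanism returns a deterministic matching. The condition holds with probability tending to one in random markets with $n$ agents that contain $\omega(\log n)$ small, thinly demanded objects with independent random priorities on at least three levels. The capacities, popularity, and priorities of all other objects are arbitrary. No fairness or additional efficiency axiom is used, and strategy-proofness can be weakened to truncation invariance. For unit capacities, with enough objects and at least four agents of each priority type, we also characterize the priorities under which either stability concept is compatible with truncation invariance and equal treatment of equals.\smallskip

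\noindent\textit{JEL} Classification Numbers: C78, D47, and D82.
\end{abstract}

\section{Introduction}

Schools and housing offices often sort their applicants into a few priority classes and resolve the remaining ties by lottery. The usual procedure breaks ties at random and then runs the deferred-acceptance algorithm \citep{GS62,APR09}. Truthful reporting is then a dominant strategy \citep{DF81,Roth82}, and the matching that is drawn is stable.

\paragraph{Stability before the draw:} \citet{KU15} observed that this procedure can give an agent a chance at an object while an agent with higher priority for it risks receiving something worse. \emph{Ex-ante stability} forbids this. Several ex-ante stable mechanisms that treat tied agents fairly have been developed \citep{KU15,Han24,IK26,Oku26}.

\citet{AK19} arrange the stability concepts for random matchings in a hierarchy, from which a designer can choose a level that is compatible with her other goals, including incentives. Between ex-post and ex-ante stability they propose \emph{robust ex-post stability}, which requires every lottery implementing the random matching to use only stable matchings. It can be tested in polynomial time, whereas testing ex-post stability is NP-complete \citep{ABCP24}. We study what a designer who needs strategy-proofness must give up to reach this level.

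\paragraph{Incentives and lotteries:} The impossibility results that we know of add a fairness or efficiency axiom, and show that the axioms conflict at some profile. \citet{KU15} show that strategy-proofness is incompatible with a strengthening of ex-ante stability that forbids discrimination among tied agents. \citet[Proposition~4]{AB22} show that weak strategy-proofness, ex-ante stability, and constrained efficiency are incompatible. Without priorities, \citet{Mar16} shows that strategy-proofness and equal treatment of equals force ex-ante waste, which \citet{BE26} quantify. In a different direction, \citet{RRV93} and \citet{Sch18} bound the support of an ex-ante stable random matching. Their bounds leave room for lotteries among tied agents.

These results allow for a mechanism that is strategy-proof, ex-ante stable, and runs a reasonable lottery at most profiles. We show that, in a broad class of markets, such a mechanism runs no lottery at all.

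\paragraph{Overview of the article:} Our incentive requirement is \emph{truncation invariance}: an agent's chances at her higher choices do not depend on what she lists below them. It is implied by strategy-proofness, and it is also satisfied by the probabilistic serial mechanism of \citet{BM01}. We prove three results.
\begin{enumerate}
\item Suppose that some objects are filled by agents who rank them first, that the last admitted agents could displace one another in a cycle, and that every other applicant could start a chain of displacements leading to that cycle. Then every truncation invariant and ex-ante stable mechanism is deterministic for \emph{all} agents. With one more priority comparison at the point where each chain meets the cycle, the same holds for robust ex-post stability (Theorem~\ref{thm:main}). The displacements are hypothetical: nobody lists the object at which she could displace someone.
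\item In a random market with $n$ agents, this configuration is present with probability tending to one if there are $\omega(\log n)$ small, thinly demanded objects with independent random priorities (Theorem~\ref{thm:random}). Two priority levels suffice for ex-ante stability and three for robust ex-post stability. Thus a negligible fringe of small programs rules out lotteries even at large, oversubscribed schools.
\item Suppose that capacities equal one, that each priority type has at least four agents, and that there are at least three more objects than types. Then either stability concept is compatible with truncation invariance and equal treatment of equals if and only if all priorities are coarsenings of one order (Theorem~\ref{thm:char}).
\end{enumerate}

Three ingredients of the proofs come from earlier work. The rejection cycle is the one studied by \citet{Erg02} and \citet{Kes10}. An agent who holds shares of several objects can exploit it much as a college does in \citet{Roth85}. The final counting step is the argument by which \citet{APR09} and \citet{Erd14} exclude strategy-proof improvements of non-wasteful mechanisms. The new step is Lemma~\ref{lem:key}, which constructs a single profile at which every positive chance of every applicant has turned into a guarantee.

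\paragraph{Organization:} Section~\ref{sec:model} contains the model and an example. Section~\ref{sec:main} proves the first two results and Section~\ref{sec:equal} proves the third.

\section{The model}\label{sec:model}

There is a set $N$ of $n$ \textbf{\textit{agents}} and a finite set $O$ of \textbf{\textit{objects}}. Object $o$ has a \textbf{\textit{capacity}} $q_o\geq1$ and a \textbf{\textit{priority}} $\succsim_o$, which is a weak order on $N$. Agent $i$ submits a \textbf{\textit{list}} $P_i$, a strictly ordered and possibly empty subset of $O$. She prefers listed objects to being unmatched, denoted by $\emptyset$, and being unmatched to unlisted objects. A \textbf{\textit{profile}} is $P=(P_i)_{i\in N}$.

A \textbf{\textit{random matching}} is a nonnegative matrix $p=[p(i,o)]$ whose row sums are at most $1$ and whose column $o$ sums to at most $q_o$. It \emph{fills} $o$ if that sum equals $q_o$. We put $p(i,\emptyset)=1-\sum_o p(i,o)$. A random matching with entries in $\{0,1\}$ is \textbf{\textit{deterministic}}, and we then also write it as a map $\mu:N\to O\cup\{\emptyset\}$. A \textbf{\textit{decomposition}} of $p$ expresses it as a convex combination, with positive weights, of deterministic matchings. Every random matching has one \citep{KM10}.

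\subsection{Stability concepts}

A pair $(i,o)$ \emph{blocks} a deterministic matching $\mu$ if $i$ prefers $o$ to $\mu(i)$, and $o$ is either not filled or is assigned to some $j$ with $i\succ_o j$. The matching is \textbf{\textit{stable}} if agents receive only listed objects and no pair blocks it.

\begin{definition}[\textbf{Stability of random matchings}]
A random matching $p$ is
\begin{itemize}
\item \textbf{\textit{ex-post stable}} if some decomposition uses only stable matchings;
\item \textbf{\textit{robust ex-post stable}} if every decomposition uses only stable matchings;
\item \textbf{\textit{ex-ante stable}} if agents receive only listed objects and, whenever agent $i$ receives something worse than $o$ with positive probability, $p$ fills $o$ with agents $j\succsim_o i$.
\end{itemize}
\end{definition}

Each concept implies the one before it \citep{AK19}. In their model with outside options, Aziz and Klaus add ex-ante non-wastefulness to the first two concepts. We omit it, which makes our negative results stronger.

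Call $\mu$ \textbf{\textit{consistent}} with $p$ if $p(i,\mu(i))>0$ for every agent $i$ and $\mu$ fills every object that $p$ fills. Every matching in a decomposition of $p$ is consistent with $p$. We use the following standard fact \citep[compare][]{ABCP24}.

\begin{lemma}\label{lem:consistent}
If $p$ is robust ex-post stable, then every deterministic matching consistent with $p$ is stable.
\end{lemma}
\begin{proof}[\textbf{Proof}]
If $\mu$ is consistent with $p$, then $(p-\eta\mu)/(1-\eta)$ is a random matching for small $\eta>0$. Decomposing it gives a decomposition of $p$ that contains $\mu$.
\end{proof}

\subsection{Mechanisms and incentives}

Given agents, objects, capacities, and priorities, a \textbf{\textit{mechanism}} $\varphi$ selects a random matching at every profile. It satisfies a stability concept if all its outcomes do. It is \textbf{\textit{strategy-proof}} if, whatever the others report, an agent's match from truthful reporting first-order stochastically dominates her match from any other report.

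\begin{definition}[\textbf{Truncation invariance}]
A mechanism $\varphi$ is \textbf{\textit{truncation invariant}} if for every profile $P$, agent $i$, and initial segment $U$ of $P_i$,
\[\varphi(P)(i,o)=\varphi(U,P_{-i})(i,o)\quad\text{for all }o\in U.\]
\end{definition}

Consequently, an agent's probabilities for the objects in $U$ are the same under all lists that begin with $U$. Conditions of this kind appear in \citet{HHKKU14} and \citet{MS21}. Strategy-proofness implies truncation invariance: if two lists with a common initial segment gave that segment different total probabilities, then one of the two preferences would violate stochastic dominance.

\begin{example}[\textbf{A coin toss next to a cycle}]\label{ex:four}
Let $N=\{1,2,3,4\}$ and $O=\{z,a,b\}$, with unit capacities. Lists and priorities are as follows, with ties in brackets:
\[
\begin{array}{ll}
P_1:& z\ \ a\\ P_2:& z\\ P_3:& a\ \ b\\ P_4:& b\ \ a
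\end{array}
\qquad\qquad
\begin{array}{ll}
\succsim_z:& [1\ 2]\ \ 3\ \ 4\\ \succsim_a:& 4\ \ [1\ 2]\ \ 3\\ \succsim_b:& 3\ \ 4\ \ [1\ 2].
\end{array}
\]
Writing the four agents' matches in order, the stable matchings are
\[\mu^1=(z,\emptyset,a,b),\qquad \mu^2=(z,\emptyset,b,a),\qquad \mu^3=(\emptyset,z,b,a).\]
Deferred acceptance with uniform tie-breaking gives $\frac12\mu^1+\frac12\mu^3$. This also equals $\frac12\mu^2+\frac12(\emptyset,z,a,b)$, and $(1,a)$ blocks the last matching. By Lemma~\ref{lem:consistent}, robust ex-post stability requires that agent~3 never receive $a$ if agent~1 has any chance of missing $z$. But if agent~3 lists only $a$, then she receives $a$ whenever agent~1 receives $z$.

This is not yet a contradiction, since a mechanism may alter the lottery for $z$ in response to agent~3's report. The next section deals with all such responses.\hfill$\diamond$
\end{example}

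\section{Profiles at which no lottery is possible}\label{sec:main}

\subsection{Settled objects, cycles, and routes}

\begin{definition}[\textbf{Settled objects}]
An object $a$ is \textbf{\textit{settled}} at $P$ if there is a set $H_a$ of $q_a$ agents who rank $a$ first, with a member $m(a)$ whose priority at $a$ is strictly below that of the other members and strictly above that of all nonmembers who list $a$.
\end{definition}

For instance, an object of capacity one is settled if it has a single applicant, who ranks it first. For an agent $j$ and a settled object $a$, write $j\to a$ if $j\notin H_a$ and $j\succ_a m(a)$. Such an agent does not list $a$, but could displace $m(a)$ by doing so. For settled objects $a$ and $b$, write $a\to b$ if $m(a)\to b$.

\begin{definition}[\textbf{Cycles and routes}]
A \textbf{\textit{cycle}} $C$ consists of distinct settled objects with $c_1\to c_2\to\dots\to c_r\to c_1$, where $r\geq 2$ and indices are taken modulo $r$. A \textbf{\textit{route}} from agent $j$ to $C$ is a sequence
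\[j\to e_1\to\dots\to e_s\to c_t\qquad(s\geq0),\]
where $e_1,\dots,e_s$ are distinct settled objects outside $C$. Its \textbf{\textit{entrant}} is $m(e_s)$, or $j$ if $s=0$. The route is \textbf{\textit{strict}} if the entrant has strictly lower priority at $c_t$ than $m(c_{t-1})$ and than every member of $H_{c_t}\setminus\{m(c_t)\}$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $A$ be a set of objects that are settled at $P$, let $C\subseteq A$ be a cycle, and let $H=\bigcup_{a\in A}H_a$. Suppose that every agent outside $H$ with a nonempty list has a route to $C$ within $A$.
\begin{enumerate}
\item[(a)] Every truncation invariant and ex-ante stable mechanism is deterministic at $P$.
\item[(b)] If the routes can be chosen strict, then every truncation invariant and robust ex-post stable mechanism is deterministic at $P$.
\end{enumerate}
\end{theorem}

For the rest of this subsection, fix $P$, $A$, $C$, and a mechanism $\varphi$ as in (a) or (b). In both cases, every decomposition of every outcome of $\varphi$ consists of stable matchings. The symbols $H_a$ and $m(a)$ always refer to $P$. At any profile, a \emph{challenger} for $a\in A$ is an agent $g\notin H_a$ who lists $a$ and satisfies $g\succsim_a m(a)$. There are no challengers at $P$.

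\begin{lemma}\label{lem:local}
Let $a\in A$, and let $\mu$ be stable at a profile at which all members of $H_a$ rank $a$ first.
\begin{enumerate}
\item[(i)] Let $W$ be a set of $q_a$ agents who list $a$ and receive nothing better. Suppose that every other agent who lists $a$ either receives something better or has strictly lower priority at $a$ than all of $W$. Then $a$ is assigned to $W$.
\item[(ii)] If $a$ has no challenger, then it is assigned to $H_a$.
\item[(iii)] Suppose that $g\succ_a m(a)$ is the only challenger for $a$. If $g$ receives something better than $a$, then $a$ is assigned to $H_a$. Otherwise it is assigned to $(H_a\setminus\{m(a)\})\cup\{g\}$.
\end{enumerate}
\end{lemma}
\begin{proof}[\textbf{Proof}]
If some $x\in W$ does not receive $a$, then $a$ is not filled or is assigned to an agent outside $W$, who has lower priority than $x$. Either way $(x,a)$ blocks $\mu$. This proves (i), of which (ii) and (iii) are special cases.
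\end{proof}

Let $P^*$ be obtained from $P$ by letting $m(c_t)$ report $(c_t,c_{t+1})$ for every $t$. The same profile $P^*$ serves for all agents in the next lemma.

\begin{lemma}\label{lem:key}
Let $j\notin H$ and let $U$ be an initial segment of $P_j$. If $j$ receives an object in $U$ with positive probability under $\varphi(P)$, then she does so with probability one under $\varphi(P^*)$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
Number the cycle so that $j$'s route ends at $c_1$, and write
\[(a_1,\dots,a_{s+r+1})=(e_1,\dots,e_s,c_1,\dots,c_r,c_1).\]
Put $g_0=j$ and $g_t=m(a_t)$ for $1\leq t\leq s+r$. These agents are distinct. To \emph{redirect} $g_0$ is to replace her list by $U$ followed by $a_1$. To redirect $g_t$, for $t\geq1$, is to replace her list by $(a_t,a_{t+1})$. We say that $g_0$ \emph{stays} if she receives an object in $U$, and that $g_t$ stays if she receives $a_t$.

Consider any profile obtained from $P$ by redirecting some of these agents. Each redirected $g_t$ challenges $a_{t+1}$, and there are no other challenges. Hence only $c_1$ can have two challengers, namely $g_s$ and $g_{s+r}$. Truncation invariance and Lemma~\ref{lem:local}(iii), respectively, give two facts.
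\begin{enumerate}
\item[(F1)] Redirecting $g_t$ does not change the probability that $g_t$ stays.
\item[(F2)] For $1\leq t\leq s+r$, if $g_{t-1}$ is the only challenger for $a_t$, then in every stable matching $g_t$ stays if and only if $g_{t-1}$ stays.
\end{enumerate}

\noindent\textbf{Part 1: Closing the cycle.} Let $f>0$ be the probability that $g_0$ stays at $P$. Redirect $g_0,g_1,\dots,g_{s+r}$, one at a time and in this order. Suppose that $g_t$ stays with probability $f$ just before she is redirected. By (F1), she still does so just afterwards. If $t<s+r$, she is then the only challenger for $a_{t+1}$, so by (F2) agent $g_{t+1}$ stays with probability $f$ as well. By induction, $g_{s+r}=m(c_r)$ stays with probability $f$ at the final profile, which we call $Q$.\medskip

\noindent\textbf{Part 2: At $Q$, the entrant stays with probability one.} Write $h=g_s$, $i=m(c_1)$, and $k=m(c_r)$. Each of $c_2,\dots,c_r$ has exactly one challenger at $Q$. By (F2), in a stable matching either all of $m(c_1),\dots,m(c_r)$ stay or none does.

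Fix a decomposition of $\varphi(Q)$. By Part~1, it contains a matching $\nu$ in which they all stay. Suppose that it also contains a matching $\mu$ in which $h$ does not stay. Then $i$ does not stay in $\mu$: otherwise, by stability, $h$ and all members of $H_{c_1}$ would receive $c_1$, exceeding its capacity. Hence $k$ does not stay either. None of the $q_{c_1}+1$ agents in
\[X=(H_{c_1}\setminus\{i\})\cup\{h,k\}\]
receives anything better than $c_1$ in $\mu$, so one of them receives something worse. They all have strictly higher priority at $c_1$ than $i$, who receives $c_1$ in $\nu$. In case (a), this contradicts ex-ante stability.

In case (b), the route is strict. Lemma~\ref{lem:local}(i) shows that $\mu$ assigns $c_1$ to $X\setminus\{h\}$. Since $c_1$ is last on her list, $h$ is unmatched. Together with Lemma~\ref{lem:local}(iii) for $c_2,\dots,c_r$, this shows that $\mu$ fills the objects of $C$ with exactly the agents in $H_C=\bigcup_{c\in C}H_c$. The same holds for $\nu$, which by stability assigns each $c\in C$ to $H_c$.

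Let $\mu'$ agree with $\nu$ on $H_C$ and with $\mu$ on all other agents. Every object has the same number of agents in $\mu'$ as in $\mu$, and every agent's match occurs in $\mu$ or $\nu$. Thus $\mu'$ is a matching consistent with $\varphi(Q)$. In $\mu'$, agent $h$ is unmatched and $i$ receives $c_1$, so $(h,c_1)$ blocks it. This contradicts Lemma~\ref{lem:consistent}.\medskip

\noindent\textbf{Part 3: Removing the route.} Starting from $Q$, restore the original lists of $g_s,g_{s-1},\dots,g_0$, in this order. Suppose that $g_t$ stays with probability one just before her list is restored. By (F1), she still does so just afterwards. If $t\geq1$, then $g_{t-1}$ is the only challenger for $a_t$, so by (F2) she too stays with probability one. Part~2 starts this induction. The final profile is $P^*$, and there $g_0=j$ stays with probability one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
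By Lemma~\ref{lem:local}, every stable matching at $P$ assigns each $a\in A$ to $H_a$. At $P^*$, the only other possibility is that each $m(c_t)$ receives $c_{t+1}$ instead of $c_t$. At both profiles, therefore, the objects in $A$ are filled with exactly the agents in $H$.

Fix a matching $\nu$ from a decomposition of $\varphi(P^*)$, and let $\mu$ be any matching from a decomposition of $\varphi(P)$. Every $j\notin H$ weakly prefers $\nu(j)$ to $\mu(j)$. This is clear if $\mu(j)=\emptyset$. Otherwise apply Lemma~\ref{lem:key} to the initial segment ending at $\mu(j)$.

Next, $|\nu^{-1}(o)|\leq|\mu^{-1}(o)|$ for every object $o\notin A$. This is clear if $\mu$ fills $o$. If it does not, then by stability no agent prefers $o$ to her match in $\mu$, so $\nu(j)=o$ implies $\mu(j)=o$.

Thus $\nu$ matches every agent whom $\mu$ matches, and it matches no more agents in total. The two sets of matched agents coincide. Since $\nu$ was fixed and $\mu$ was arbitrary, each agent is matched with probability zero or one under $\varphi(P)$.

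Finally, let $j\notin H$ and let $U$ be a nonempty initial segment of $P_j$. The profile $(U,P_{-j})$ satisfies the hypotheses of the theorem with the same $A$, $C$, and routes. So $j$ is matched with probability zero or one at that profile. By truncation invariance,
\[\sum_{o\in U}\varphi(P)(j,o)\in\{0,1\}.\]
As this holds for every $U$, the match of $j$ is deterministic. The agents in $H$ receive their first choices with certainty, so $\varphi(P)$ is deterministic.
\end{proof}

\begin{remark}[\textbf{The four-agent market}]
Take the priorities of Example~\ref{ex:four}. Let agents 1 and 2 list only $z$, agent 3 only $a$, and agent 4 only $b$. Then $a\to b\to a$ is a cycle, and $1\to a$ and $2\to a$ are strict routes. Every truncation invariant and robust ex-post stable mechanism therefore gives $z$ with certainty to one of the two identical agents, and nothing to the other. This is so although neither of them lists an object that agent 3 or 4 lists.\hfill$\diamond$
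\end{remark}

\begin{remark}[\textbf{A condition on the profile is needed}]
Consider deferred acceptance with random tie-breaking if at most two lists are nonempty, and with fixed tie-breaking otherwise. It is strategy-proof, because an agent affects the choice of rule only through whether her list is empty. It is ex-ante stable, because it randomizes only when the two applicants are tied for a single unit of their common first choice, and then the loser receives her second choice, if she has one. So Theorem~\ref{thm:main} cannot hold at every profile.\hfill$\diamond$
\end{remark}

\subsection{Large random markets}

We now show that the hypotheses of Theorem~\ref{thm:main} are typically met, even if we make assumptions about only a small part of the market.

\begin{definition}[\textbf{Fringe}]\label{def:fringe}
Fix an integer $K\geq3$. In a market with random lists and priorities, a fixed set $F\subseteq O$ is a \textbf{\textit{$K$-fringe}} if the following conditions hold.
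\begin{enumerate}
\item[(1)] Every object in $F$ has capacity at most $K$.
\item[(2)] The lists are independent across agents, and each contains at most $K$ objects of $F$. Each agent lists each $o\in F$ with probability at most $K/n$ and ranks it first with probability at least $1/(Kn)$.
\item[(3)] Each $o\in F$ orders the agents by real scores $\sigma_o(i)$, a higher score meaning higher priority. The scores are independent of each other and of the lists. Each score takes each of the values $0$, $1$, and $2$ with probability at least $1/K$.
\end{enumerate}
\end{definition}

Objects outside $F$ may have any capacities and priorities, and agents may list any number of them. The scores need not be identically distributed, so (3) covers arbitrary fixed scores that are independently redrawn from $\{0,1,2\}$ with a small constant probability. Conditions (1) and (2) hold with $F=O$ in the short-list models of \citet{IM05} and \citet{KP09}, provided that capacities and popularity ratios are bounded and there are $\Theta(n)$ objects.

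\begin{theorem}\label{thm:random}
Fix $K$, and consider random markets with $n\to\infty$ agents and a $K$-fringe $F$ such that $|F|/\log n\to\infty$. With probability tending to one, every truncation invariant and robust ex-post stable mechanism for the realized priorities is deterministic at the realized profile. For ex-ante stable mechanisms, it suffices to require the values $0$ and $1$ in condition (3).
\end{theorem}
\begin{proof}[\textbf{Proof}]
Let $k=|F|$ and $n\geq 2K$. All implicit constants depend only on $K$.\medskip

\noindent\textbf{Part 1: Settled objects.} Call $o\in F$ \emph{exactly demanded} if exactly $q_o$ agents list it and they all rank it first. This has probability at least
\[\binom{n}{q_o}(Kn)^{-q_o}\Big(1-\frac Kn\Big)^{n}\geq K^{-2K}4^{-K}=:\beta.\]
So the number $Z$ of exactly demanded objects has mean at least $\beta k$.

Let $Z^{(i)}$ be this number after agent $i$'s list is independently redrawn. Let $\ell_i$ and $\ell_i'$ count the objects of $F$ on her old and new lists. Then $|Z-Z^{(i)}|\leq\ell_i+\ell_i'$. The Efron--Stein inequality \citep{Ste86} gives the first step in
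\[\operatorname{Var}Z\leq\frac12\sum_i\mathbb E\big(Z-Z^{(i)}\big)^2\leq2\sum_i\mathbb E\,\ell_i^2\leq2K\sum_i\mathbb E\,\ell_i\leq2K^2k.\]
By Chebyshev's inequality, $Z\geq\beta k/2$ except with probability $O(1/k)$. Condition on such lists.

For each exactly demanded object $o$, let $H_o$ be its set of applicants and designate one of them as $m(o)$. These sets are disjoint. Let $A$ consist of the exactly demanded objects $o$ at which $m(o)$ has score $0$ and the other members of $H_o$ have score $2$. These objects are settled. Each exactly demanded object belongs to $A$ independently with probability at least $K^{-K}$. By Chebyshev's inequality again, $|A|=\Omega(k)$ except with probability $O(1/k)$. Condition on the scores inspected so far, and split $A$ into two halves.\medskip

\noindent\textbf{Part 2: A cycle.} Form $\Omega(k)$ disjoint triples $(a,b,e)$ from the first half. Independently for each triple, with probability at least $K^{-3}$,
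\[\sigma_a(m(b))=2,\qquad\sigma_b(m(a))=2,\qquad\sigma_a(m(e))=1.\]
Some triple has these scores except with probability $\exp(-\Omega(k))$. Condition on the scores inspected and fix such a triple. Then $a\to b\to a$ is a cycle, $e\to a$, and every route ending in $e\to a$ is strict.\medskip

\noindent\textbf{Part 3: Routes.} Let $j\notin\bigcup_{o\in A}H_o$. For each $d$ in the second half of $A$, the scores $\sigma_d(j)$ and $\sigma_e(m(d))$ have not been inspected. They both equal $2$ with probability at least $K^{-2}$, independently over $d$. In that event, $j\to d\to e\to a$ is a strict route. By a union bound, every such $j$ has a strict route except with probability $n\exp(-\Omega(k))$.

Theorem~\ref{thm:main}(b) thus applies with probability at least $1-O(1/k)-n\exp(-\Omega(k))$, which tends to one. For the last assertion, replace the score $2$ by $1$ throughout. Only the strictness of the routes is lost, so Theorem~\ref{thm:main}(a) applies.
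\end{proof}

The event in this proof does not depend on the mechanism. Hence a designer who knows the priorities and the distribution of the lists cannot avoid the conclusion.

\section{Priorities that permit equal treatment of equals}\label{sec:equal}

Two agents have the same \textbf{\textit{type}} if they are tied at every object. A mechanism satisfies \textbf{\textit{equal treatment of equals}} if agents of the same type who submit the same list receive the same probabilities. Deferred acceptance with uniform tie-breaking has this property for all priorities, and it is strategy-proof and ex-post stable. We now determine when a higher level of stability can be reached.

\begin{definition}[\textbf{Aligned priorities}]
Priorities are \textbf{\textit{aligned}} if the types can be ordered so that every object gives earlier types weakly higher priority than later types.
\end{definition}

Neighborhood priorities with two or more neighborhoods, each containing a school and some students, are not aligned.

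\begin{theorem}\label{thm:char}
Suppose that all capacities equal one, that there are $\tau$ types with at least four agents each, and that there are at least $\tau+3$ objects. The following are equivalent.
\begin{enumerate}
\item[(a)] Priorities are aligned.
\item[(b)] Some ex-ante stable mechanism satisfies truncation invariance and equal treatment of equals.
\item[(c)] Some robust ex-post stable mechanism satisfies truncation invariance and equal treatment of equals.
\end{enumerate}
\end{theorem}
\begin{proof}[\textbf{Proof}]
Clearly (b) implies (c).\medskip

\noindent\textbf{Part 1: (a) implies (b).} Apply the probabilistic serial procedure to one type after another, in the given order. During one unit of time, each agent of the current type consumes at unit speed her best listed object that is not yet exhausted, or nothing if there is none. The next type starts with what remains.

Equals are treated equally. The part of an agent's list below an initial segment has no effect until that segment is exhausted, which gives truncation invariance. If $i$ receives something worse than $o$ with positive probability, then $o$ was exhausted by agents of her own or earlier types. All of them have weakly higher priority at $o$, so the outcome is ex-ante stable.\medskip

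\noindent\textbf{Part 2: (c) implies (a).} Suppose that $\varphi$ is as in (c) and that priorities are not aligned. Then the relation ``has strictly higher priority at some object'' has a cycle on the types. Take a shortest one, with distinct types $X_1,\dots,X_r$ and objects $c_1,\dots,c_r$ such that $X_{t-1}\succ_{c_t}X_t$. Here $2\leq r\leq\tau$, and indices are taken modulo $r$. The objects are distinct. Indeed, if $c_t=c_u=c$ with $t\neq u$, then $X_{t-1}\succ_c X_u$ or $X_{u-1}\succ_c X_t$, and either relation gives a shorter cycle.

Choose three other objects $z_1,z_2,z_3$, and consider the following profile, in which all named agents are distinct:
\begin{center}
\begin{tabular}{lll}
\toprule
agents & type & list\\
\midrule
$i_t$, for $t=1,\dots,r$ & $X_t$ & $(c_t,c_{t+1})$\\
$h_1$ & $X_r$ & $(z_1,z_2,c_1)$\\
two companions of $h_1$ & $X_r$ & $(z_1,z_2)$\\
$h_2$ & $X_1$ & $(z_3,c_2)$\\
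one companion of $h_2$ & $X_1$ & $(z_3)$\\
\bottomrule
\end{tabular}
\end{center}
All other lists are empty. Let $p$ be the outcome of $\varphi$.\medskip

\noindent\emph{Step 1.} Every stable matching fills $z_1$, $z_2$, and $z_3$. If $h_1$ drops $c_1$, equal treatment gives her $z_1$ and $z_2$ with probability $1/3$ each. By truncation invariance she has the same probabilities under $p$, and then by equal treatment so do her companions. Similarly, $h_2$ and her companion each receive $z_3$ with probability $1/2$. The same reasoning applies if one of the agents $i_t$ truncates her list.\medskip

\noindent\emph{Step 2.} We have $p(i_t,c_t)>0$ for every $t$. To see this, let $i_t$ list only $c_t$, and decompose the outcome. With probability at least $1-1/3-1/2=1/6$, both $h_1$ and $h_2$ receive $z$-objects. In such a matching only $i_{t+1}$ can hold $c_{t+1}$, so by stability she does. Then only $i_{t+2}$ can hold $c_{t+2}$, and so on around the cycle, until $i_t$ holds $c_t$. Truncation invariance gives $p(i_t,c_t)\geq1/6$.\medskip

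\noindent\emph{Step 3.} Both $h_1$ and $h_2$ are matched with probability one. Suppose that $p(h_u,\emptyset)>0$. Leave $h_u$ unmatched, give each $i_t$ the object $c_t$, give the other of $h_1,h_2$ her first choice, and fill the remaining $z$-objects with companions who list them. All other agents are unmatched. By Steps 1 and 2, this matching is consistent with $p$. It is blocked by $(h_u,c_u)$, contrary to Lemma~\ref{lem:consistent}. Hence $p(h_1,c_1)=1/3$ and $p(h_2,c_2)=1/2$.\medskip

\noindent\emph{Step 4.} Take a matching in a decomposition of $p$ in which $h_2$ receives $c_2$. Then $i_2$ does not receive $c_2$. By stability, if $i_t$ does not receive $c_t$, then $i_{t+1}$ does not receive $c_{t+1}$. Going around the cycle, $i_1$ does not receive $c_1$. Since $h_2$ holds $c_2$, agent $i_1$ is unmatched. Thus $p(i_1,\emptyset)>0$.

Now leave $i_1$ unmatched, give $c_1$ to $h_1$, give $c_t$ to $i_t$ for $2\leq t\leq r$, give $z_3$ to $h_2$, and give $z_1,z_2$ to the companions of $h_1$. All other agents are unmatched. This matching is consistent with $p$ and is blocked by $(i_1,c_2)$, contrary to Lemma~\ref{lem:consistent}.
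\end{proof}

\begin{remark}[\textbf{Truncation invariance and strategy-proofness}]
The negative part of Theorem~\ref{thm:char} applies in particular to strategy-proof mechanisms, and it needs only two priority classes per object. The positive part does not extend to strategy-proofness: when all agents are tied everywhere, ex-ante stability amounts to individual rationality and non-wastefulness, and the impossibility of \citet{Mar16} applies.\hfill$\diamond$
\end{remark}

\section{Conclusion}

Strategy-proof mechanisms can randomize among tied agents and always draw a stable matching. One step higher in the hierarchy of \citet{AK19}, they cannot randomize at any profile covered by Theorem~\ref{thm:main}(b), and such profiles have probability tending to one in the markets of Theorem~\ref{thm:random}. In these markets, robust ex-post stability gives a strategy-proof designer no more freedom to use lotteries than ex-ante stability does. Under the assumptions of Theorem~\ref{thm:char}, the two concepts also permit equal treatment for exactly the same priorities.

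Our results use strict preferences and an outside option, and Theorem~\ref{thm:random} says nothing about markets in which every object is large. We have also not treated weak strategy-proofness, which only excludes misreports that stochastically dominate the truth and does not imply truncation invariance. We leave open whether it is compatible with ex-ante stability and equal treatment of equals for all priorities.

\begin{thebibliography}{99}\small
\bibitem[Abdulkadiro\u{g}lu et~al.(2009)]{APR09} Abdulkadiro\u{g}lu, A., P.~A. Pathak, and A.~E. Roth (2009). Strategy-proofness versus efficiency in matching with indifferences: Redesigning the NYC high school match. \emph{American Economic Review} 99, 1954--1978.
\bibitem[Aziz et~al.(2024)]{ABCP24} Aziz, H., P. Bir\'o, G. Cs\'aji, and A. Pourmiri (2024). Ex-post stability under two-sided matching: Complexity and characterization. arXiv:2411.14821.
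\bibitem[Aziz and Brandl(2022)]{AB22} Aziz, H. and F. Brandl (2022). The vigilant eating rule: A general approach for probabilistic economic design with constraints. \emph{Games and Economic Behavior} 135. arXiv:2008.08991.
\bibitem[Aziz and Klaus(2019)]{AK19} Aziz, H. and B. Klaus (2019). Random matching under priorities: Stability and no envy concepts. \emph{Social Choice and Welfare} 53. arXiv:1707.01231.
\bibitem[Basteck and Ehlers(2026)]{BE26} Basteck, C. and L. Ehlers (2026). Strategy-proof and minimally wasteful random assignment. arXiv:2608.27261.
\bibitem[Bogomolnaia and Moulin(2001)]{BM01} Bogomolnaia, A. and H. Moulin (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory} 100, 295--328.
\bibitem[Dubins and Freedman(1981)]{DF81} Dubins, L.~E. and D.~A. Freedman (1981). Machiavelli and the Gale--Shapley algorithm. \emph{American Mathematical Monthly} 88, 485--494.
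\bibitem[Erdil(2014)]{Erd14} Erdil, A. (2014). Strategy-proof stochastic assignment. \emph{Journal of Economic Theory} 151, 146--162.
\bibitem[Ergin(2002)]{Erg02} Ergin, H. (2002). Efficient resource allocation on the basis of priorities. \emph{Econometrica} 70, 2489--2497.
\bibitem[Gale and Shapley(1962)]{GS62} Gale, D. and L.~S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.
\bibitem[Han(2024)]{Han24} Han, X. (2024). A theory of fair random allocation under priorities. \emph{Theoretical Economics} 19.
\bibitem[Hashimoto et~al.(2014)]{HHKKU14} Hashimoto, T., D. Hirata, O. Kesten, M. Kurino, and M.~U. \"Unver (2014). Two axiomatic approaches to the probabilistic serial mechanism. \emph{Theoretical Economics} 9, 253--277.
\bibitem[Imamura and Kawase(2026)]{IK26} Imamura, K. and Y. Kawase (2026). Stable and fair random allocations in a two-sided discrete-concave market. arXiv:2606.18574.
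\bibitem[Immorlica and Mahdian(2005)]{IM05} Immorlica, N. and M. Mahdian (2005). Marriage, honesty, and stability. \emph{Proceedings of SODA}, 53--62.
\bibitem[Kesten(2010)]{Kes10} Kesten, O. (2010). School choice with consent. \emph{Quarterly Journal of Economics} 125, 1297--1348.
\bibitem[Kesten and \"Unver(2015)]{KU15} Kesten, O. and M.~U. \"Unver (2015). A theory of school-choice lotteries. \emph{Theoretical Economics} 10, 543--595.
\bibitem[Kojima and Manea(2010)]{KM10} Kojima, F. and M. Manea (2010). Incentives in the probabilistic serial mechanism. \emph{Journal of Economic Theory} 145, 106--123.
\bibitem[Kojima and Pathak(2009)]{KP09} Kojima, F. and P.~A. Pathak (2009). Incentives and stability in large two-sided matching markets. \emph{American Economic Review} 99, 608--627.
\bibitem[Martini(2016)]{Mar16} Martini, G. (2016). Strategy-proof and fair assignment is wasteful. \emph{Games and Economic Behavior} 98, 172--179.
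\bibitem[Mennle and Seuken(2021)]{MS21} Mennle, T. and S. Seuken (2021). Partial strategyproofness: Relaxing strategyproofness for the random assignment problem. \emph{Journal of Economic Theory} 191, 105144.
\bibitem[Okumura(2026)]{Oku26} Okumura, Y. (2026). A simple method for school choice lotteries. arXiv:2605.06721.
\bibitem[Roth(1982)]{Roth82} Roth, A.~E. (1982). The economics of matching: Stability and incentives. \emph{Mathematics of Operations Research} 7, 617--628.
\bibitem[Roth(1985)]{Roth85} Roth, A.~E. (1985). The college admissions problem is not equivalent to the marriage problem. \emph{Journal of Economic Theory} 36, 277--288.
\bibitem[Roth et~al.(1993)]{RRV93} Roth, A.~E., U.~G. Rothblum, and J.~H. Vande Vate (1993). Stable matchings, optimal assignments, and linear programming. \emph{Mathematics of Operations Research} 18, 803--828.
\bibitem[Schlegel(2018)]{Sch18} Schlegel, J.~C. (2018). A note on ex-ante stable lotteries. \emph{Economics Letters} 164.
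\bibitem[Steele(1986)]{Ste86} Steele, J.~M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics} 14, 753--758.
\end{thebibliography}

\end{document}
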